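# Accelerating Value Iteration Takes Logarithmically Many Rounds of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchored Value Iteration (Anc-VI) of Lee and Ryu reaches Bellman error $\mathcal O(1/k)$ in $k$ backups by averaging after every backup. For policy evaluation, one can instead run plain value iteration (VI) and average once at the end. We show that for control, $\Theta(\log k)$ rounds of averaging are necessary and sufficient. The lower bound is a single MDP on which $L$ rounds leave Bellman error at least $35^{-L}$, regardless of the number of backups and the choice of real coefficients. The upper bound attains the optimal rate, up to a constant, for every discount factor and starting point. Finally, we show that this logarithmic behavior depends on the convexity of Bellman operators: for zero-sum games and general nonexpansive maps, reaching error $\epsilon$ by convex averaging takes $\widetilde\Theta(\epsilon^{-1/2})$ rounds.

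## 1 Introduction

Lee and Ryu [10] accelerate VI with the update
$$U^k=\beta_kU^0+(1-\beta_k)TU^{k-1},\qquad \beta_k=\Big(\sum_{i=0}^k\gamma^{-2i}\Big)^{-1}.\tag{Anc-VI}$$
When $T$ is a Bellman consistency operator, this iterate equals $\beta_k\sum_{i=0}^k\gamma^{-2i}T^iU^0$, so the acceleration is a post-processing of plain VI. The identity fails for the Bellman optimality operator, where each average is fed back into a nonlinear map.

How much of this feedback is needed? If a few rounds sufficed, classical extrapolation of VI iterates, restarted a few times, could replace anchoring. The lower bound of [10] cannot answer the question. Its MDP has one action, and on such an MDP all averaging can be postponed to the end.

**Contribution.** We determine the order of the number of rounds. The table gives the number needed to bring the Bellman error below $\epsilon\|U^0-U^\star\|$ when $\gamma=1$.

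| Operator | Previous upper bound | This work |
|---|---|---|
| Bellman consistency | $1$ | |
| Bellman optimality | $\mathcal O(1/\epsilon)$ | $\Theta(\log(1/\epsilon))$ |
| Nonexpansive, with convex averaging | $\mathcal O(1/\epsilon)$ | $\widetilde\Theta(\epsilon^{-1/2})$ |

The logarithmic number of rounds is compatible with the optimal order of backups. Thus evaluation, control and games, which all need $\Theta(1/\epsilon)$ backups, are separated by unbounded factors in the number of rounds.

### 1.1 Notations and preliminaries

**Bellman operators.** Let $0<\gamma\le1$. The Bellman optimality operator acts on bounded functions by
$$TV(s)=\sup_a\big\{r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}V(s')\big\}.$$
Our upper bounds also cover its $Q$-function version and the consistency operators. We assume that $T$ is well defined and has a fixed point $U^\star$. Norms are sup norms unless stated otherwise, and inequalities between vectors are pointwise. The Bellman error of $U$ is $\|TU-U\|$. Write
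$$D=\|U^0-U^\star\|,\qquad H_k=\sum_{i=0}^k\gamma^i .$$

**Schemes and rounds.** A *scheme* starts from $U^0$, executes a finite list of instructions, and outputs the last vector computed. There are two kinds of instructions:

- A *backup* applies $T$ to an earlier vector.
- An *averaging step* combines earlier vectors with real coefficients that sum to one.

A scheme is *convex* if all its coefficients are nonnegative. Schemes with $k$ backups have the same possible outputs $U^k$ as the span condition of [10],
$$U^i\in U^0+\operatorname{span}\{TU^j-U^j:j<i\},\qquad i=1,\dots,k.$$

The number of *rounds* is the largest number of averaging steps along a chain of dependent instructions. One round may therefore combine any number of VI runs of any length. The output of an $L$-round scheme lies in $\mathcal R_L$, where
$$\mathcal A_0=\{U^0\},\qquad \mathcal R_L=\{T^mZ:Z\in\mathcal A_L,\ m\ge0\},\qquad \mathcal A_{L+1}=\operatorname{aff}\mathcal R_L .$$
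VI uses no rounds, and $k$ steps of Anc-VI use $k$.

### 1.2 Prior works

**Anchoring.** Anc-VI is a Halpern iteration [9]. Suitable coefficients give residual $\mathcal O(1/k)$ in every normed space [14, 5]. Zurek and Chen [17] obtain $\mathcal O(\gamma^k/H_k)$ for contractions by finishing with plain VI, a device we reuse. Later work optimizes the Halpern coefficients [3] and finds other schemes with this $\mathcal O(1/k)$ rate [12]. When $\gamma=1$, these methods use $\Theta(k)$ rounds.

**Ergodic averages and extrapolation.** In Hilbert spaces and uniformly convex spaces, one Cesàro mean of a long orbit is an approximate fixed point [2, 4, 7]. Vector extrapolation methods [16, 15] also form one affine combination of an orbit, with adaptive coefficients, and then restart. Each such cycle is one round.

**Complexity lower bounds.** Every scheme with $k$ backups has worst-case Bellman error at least $\gamma^kD/H_k$ [10, Theorem 5]. This bound and those of [8, 11] use affine operators. We know of no earlier growing lower bound on the number of rounds.

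**Sources of Section 4.** The hard instance there is a variant of Alspach's isometry of $L^1$ [1]. The matching scheme borrows its schedule, and the exponent $2$, from the iterated random walks that Dinur, Keller and Klein [6] designed for distributed discrete logarithms. Their protocol builds on Pollard's kangaroo method [13].

## 2 Dyadic Value Iteration

### 2.1 Geometric rate in the number of rounds

For $n\ge0$, define *Dyadic Value Iteration* by
$$Z_0=2^{-n}\sum_{i=0}^{2^n-1}T^iU^0,\qquad Z_j=\tfrac12\big(Z_{j-1}+T^{2^{n-j}}Z_{j-1}\big),\quad j=1,\dots,n.\tag{Dy-VI}$$
It uses fewer than $2^{n+1}$ backups and only $n+1$ averaging steps in total.

**Theorem 1.** *Let $0<\gamma\le1$, and let $T$ be a Bellman consistency or optimality operator. For every $U^0$, Dy-VI satisfies*
$$\|TZ_n-Z_n\|\le4\,(3/4)^nD .$$

*Proof outline.* By convexity, $Z_0$ is a supersolution of $T$ minus a small constant, and later steps preserve this property. Each midpoint then converts a bound on the $2w$-step Bellman error into a bound on the $w$-step error that is $3/4$ as large. See Appendix B. ∎

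### 2.2 Optimal rate with logarithmically many rounds

In terms of backups, Theorem 1 gives only about $k^{-0.41}$. Running several copies of VI in each round recovers the optimal order.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $k\ge0$ and $0<\gamma\le1$, there is a convex scheme with $k$ backups and at most $6\log_2H_k$ rounds whose output $U$ satisfies*
$$\|TU-U\|\le C\,\frac{\gamma^k}{H_k}\,D$$
*for every Bellman consistency or optimality operator with discount factor $\gamma$ and every $U^0$.*

*Proof outline.* For affine $T$, averaging $r$ consecutive iterates divides the $r$-step error by $r$. For convex $T$, there is an additional gap in Jensen's inequality. We regard the moving averages as one value function of a time-indexed MDP. Its Bellman error is exactly this gap, and $\mathcal O(\log r)$ dyadic steps make it negligible. See Appendix B. ∎

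## 3 Complexity lower bound

Our main result shows that the number of rounds in Theorems 1 and 2 has the right order. The MDP is fixed before the scheme, so the coefficients may depend on the MDP in any way.

**Theorem 3.** *In each case below, there is an MDP with countably many states and finitely many actions per state, together with a starting point $U^0\le TU^0$ and a fixed point $U^\star\ge U^0$ with $D=1$, such that the stated bound holds for all $L\ge0$.*

*(a) Let $\gamma=1$. The output $U$ of every scheme with $L$ rounds and any number of backups satisfies*
$$\|TU-U\|\ge35^{-L}.$$

*(b) Let $0<\gamma\le1$ and $k\ge0$. The output $U$ of every scheme with $L$ rounds and at most $k$ backups satisfies*
$$\|TU-U\|\ge\gamma^{k+1}35^{-L}.$$

*Moreover, for every $B$, a finite MDP gives half the bound in (b) against all such schemes with at most $B$ instructions and coefficients in $[-B,B]$.*

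*Proof outline.* The MDP has a state for every rational max-affine function of earlier states. This has two consequences. First, $T$ has a linear left inverse $R$. Second, a point $Y\in\mathcal A_{L+1}$ with small Bellman error is close to a random point $T^MZ$ with $Z\in\mathcal A_L$, in the sense that every max-affine test concentrates.

Let $t$ be a median of $M$. The event $M\ge t$ shows that $R^tY$ has small Bellman error, and the event $M\le t$ shows that $R^tY$ is close to $\mathcal A_L$. Hence one round can be removed at the cost of a constant factor. See Appendix C. ∎

By part (b), reaching the rate $C\gamma^kD/H_k$ requires
$$L\ge\log_{35}(\gamma H_k/C),$$
where $\gamma H_k\ge H_k-1$. Together with Theorem 2, this shows that the optimal rate takes $\Theta(\log H_k)$ rounds as $H_k\to\infty$. The lower bound holds even under $U^0\le TU^0$, the condition under which Anc-VI has its best guarantee.

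For $\gamma=1$, we obtain the following tradeoff.

**Corollary 1.** *Let $E(k,L)$ be the best worst-case value of $\|TU-U\|/D$ for undiscounted control, among schemes with at most $k$ backups and $L$ rounds. Then*
$$\max\Big\{\frac1{k+1},\,35^{-L}\Big\}\le E(k,L)\le2C\max\Big\{\frac1{k+1},\,2^{-L/6}\Big\}.$$

*Proof.* The first inequality combines Theorem 3(a) with [10, Theorem 5]. For the second, apply Theorem 2 with $\min\{k,\lfloor2^{L/6}\rfloor-1\}$ backups. ∎

## 4 Games and nonexpansive operators

The Shapley operator of a zero-sum game is monotone and nonexpansive, but need not be convex. For convex schemes, this makes an exponential difference.

**Theorem 4.** *There are an undiscounted deterministic turn-based zero-sum game, with infinite state and action spaces, and a starting point with $D>0$, such that every convex scheme with $L\ge1$ rounds satisfies*
$$\|TU-U\|\ge\frac{D}{12L^2}.$$

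The exponent $2$ is correct in every Banach space.

**Theorem 5.** *There is an absolute constant $C'$ with the following property. For every $L\ge6$, there is a convex scheme with at most $L$ rounds and $L^2$ backups such that*
$$\|TU-U\|\le C'\,\frac{(\log L)^9}{L^2}\,D$$
*for every nonexpansive map $T$ on a Banach space that has a fixed point.*

Both proofs are in Appendix D.

## 5 Conclusion

For control, the $k$ rounds of averaging in Anc-VI can be reduced to $\Theta(\log k)$ without changing the order of its undiscounted rate, and no further. In particular, no extrapolation method under the span condition can replace anchoring with a bounded number of restarts.

Three questions remain open. The best error reduction per round lies between $1/35$ and $3/4$. We do not know whether Theorem 2 is possible with a single VI run per round. We also do not know whether Theorem 4 extends to negative coefficients.

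## A Preliminaries

Call $S$ a *Bellman map* if it is monotone, convex in each output coordinate, and satisfies $S(U+c)=SU+c$ for constants $c$. Bellman maps are nonexpansive, and their powers are Bellman maps. The set of *supersolutions* $\{U:SU\le U\}$ is convex and invariant under $S$. Hence a convex scheme started at a supersolution produces only supersolutions.

A discounted operator $T$ becomes a Bellman map after adding one coordinate:
$$(U,c)\mapsto(TU+(1-\gamma)c,\ c).$$
On $c=0$ this map is $T$. In Appendix B we may therefore assume that $T$ is a Bellman map, except in the final step, which uses the discount.

## B Omitted proofs in Section 2

**The first round.** Let $N=2^n$, $Z_0=\frac1N\sum_{i<N}T^iU^0$, and $S=T-2D/N$. By Jensen's inequality,
$$TZ_0\le Z_0+\frac{T^NU^0-U^0}{N}\le Z_0+\frac{2D}N.$$
Both $Z_0$ and $T^NZ_0$ lie within $D$ of $U^\star$, and $S^N=T^N-2D$. Therefore
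$$SZ_0\le Z_0,\qquad Z_0-S^NZ_0\le4D.\tag{1}$$

Running a scheme from $Z_0$ with $S$ in place of $T$ shifts each vector by a constant, which leaves $TU-U$ unchanged. We may thus analyze it with $S$, although it is run with $T$ and does not use $D$. Note that
$$0\le U-SU\le\eta\quad\Longrightarrow\quad\|TU-U\|\le\max\{\eta,\,2D/N\}.\tag{2}$$

**Lemma 1.** *Let $S$ be any Bellman map, and suppose $SZ_0\le Z_0$ and $Z_0-S^{2^n}Z_0\le\eta$. Set $Z_j=\frac12(Z_{j-1}+S^{2^{n-j}}Z_{j-1})$. Then*
$$0\le Z_n-SZ_n\le(3/4)^n\eta.$$

*Proof.* Every $Z_j$ is a supersolution of $S$. Let $G=S^{2^{n-j}}$ and $Z=Z_{j-1}$, and suppose $Z-G^2Z\le\delta$. Then
$$Z\ge GZ\ge G^2Z\ge Z-\delta.$$
From $Z_j\ge GZ$ we get $GZ_j\ge Z-\delta$. From $Z_j\ge Z-\delta/2$ we get $GZ_j\ge GZ-\delta/2$. Averaging these two bounds gives $Z_j-GZ_j\le\frac34\delta$. The claim follows by induction on $j$. ∎

*Proof of Theorem 1.* Combine (1), Lemma 1 and (2). ∎

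**Lemma 2.** *Let $r=2^m$ with $m\ge1$. There is a convex scheme with $5m+1$ rounds and at most $r^{10}$ backups with the following property. If $G$ is a Bellman map, $GZ\le Z$ and $Z-G^rZ\le\eta$, then the scheme, run with $G$ from $Z$, outputs $Z'$ with*
$$Z'-GZ'\le\frac\eta r\Big(1+\frac1r\Big).$$

*Proof.* Let $q=5m$ and $K=2^q$. On paths $x=(x(0),\dots,x(K))$ of vectors, define the Bellman map
$$(\mathbf Gx)(0)=x(0),\qquad(\mathbf Gx)(t)=G\,x(t-1)\quad(t\ge1).$$
Consider the paths
$$x_0(t)=\frac1r\sum_{i=0}^{r-1}G^{t+i}Z,\qquad y(t)=G^{t+r}Z.$$
Jensen's inequality gives $\mathbf Gx_0\le x_0$, and $\mathbf Gy=y$ by definition. The orbit of $Z$ is nonincreasing and $G^tZ\le G^{t+r}Z+\eta$, so $y\le x_0\le y+\eta$. Hence $x_0-\mathbf G^Kx_0\le\eta$.

Apply Lemma 1 to $\mathbf G$ and $x_0$, obtaining paths $x_1,\dots,x_q$. Since $(3/4)^5\le1/4$, its conclusion at $t=K$ gives
$$x_q(K)-G\,x_q(K-1)\le\eta/r^2.\tag{3}$$

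We next claim that
$$x_j(t)\le x_j(t+1)+\eta/r\qquad\text{for }K-2^{q-j}\le t<K.\tag{4}$$
For $j=0$, this holds because $x_0(t)-x_0(t+1)=(G^tZ-G^{t+r}Z)/r$. For $j\ge1$, put $v=2^{q-j}$. Then
$$x_j(t)=\tfrac12\big(x_{j-1}(t)+G^vx_{j-1}(t-v)\big)\qquad\text{for }t\ge K-v.\tag{5}$$
Since $G^v$ is monotone and commutes with constants, (4) passes from $j-1$ to $j$.

Let $Z'=x_q(K-1)$. Adding (3) and (4) gives the error bound. By (5), computing $Z'$ requires only the vectors $x_j(t)$ with $t$ in the range of (4). This takes $q+1$ rounds, and the number of backups is at most
$$K+r+\sum_{j=1}^q4^{q-j}\le K^2=r^{10}.\qquad∎$$

*Proof of Theorem 2.* Fix $n\ge0$ and start from (1). Set $s_0=0$ and, while $s_j<n$, set
$$m_j=\min\{1+\lfloor s_j/10\rfloor,\ n-s_j\},\qquad s_{j+1}=s_j+m_j.$$
Stage $j$ applies Lemma 2 to the current vector, with $G=S^{2^{n-s_{j+1}}}$ and $r=2^{m_j}$. Its hypotheses hold because every vector is a supersolution of $S$, and $G^r=S^{2^{n-s_j}}$ is the power controlled by (1) or by the previous stage.

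The $s_j$ are distinct, and $m_j=1+\lfloor s_j/10\rfloor$ except possibly in the last stage. Hence
$$\prod_j(1+2^{-m_j})\le\tfrac32\exp\Big(\sum_{s\ge0}2^{-1-\lfloor s/10\rfloor}\Big)=\tfrac32e^{10}.$$
By (2), the output has Bellman error at most $6e^{10}2^{-n}D$.

The number of rounds is $1+\sum_j(5m_j+1)\le6n+1$. Stage $j$ uses at most $2^{n+9m_j-s_j}\le2^{n+9-s_j/10}$ backups of $T$. Including the first round, the total is $k_0\le2^{n+13}$.

If $H_k<2^{14}$, plain VI already has error at most $2\gamma^kD\le2^{15}\gamma^kD/H_k$. Otherwise, take $n=\lfloor\log_2H_k\rfloor-14$. Then $6n+1\le6\log_2H_k$ and $k_0\le H_k/2\le k$. Also,
$$\gamma^{k_0}\ge1-k_0(1-\gamma)\ge\tfrac12.$$
Finish with $k-k_0$ steps of plain VI. These multiply the Bellman error by at most $\gamma^{k-k_0}\le2\gamma^k$. Since $2^{-n}\le2^{15}/H_k$, the theorem follows. ∎

## C Omitted proofs in Section 3

**The MDP.** A *gate* over a set of states is a function
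$$\phi(V)=\max_{a\in A}\Big\{r_a+\sum_sp_a(s)V(s)\Big\},$$
where $A$ is finite and each $p_a$ is a finitely supported probability vector.

Let $\mathcal S_0=\{\mathsf0,\mathsf1\}$ consist of two absorbing states with zero reward. To form $\mathcal S_{n+1}$, add to $\mathcal S_n$ a state $[\phi]$ for each gate $\phi$ over $\mathcal S_n$ that has rational data, satisfies $\max_ar_a=0$, and has not been added already. The actions at $[\phi]$ have rewards $r_a$ and transition laws $p_a$.

Let $\mathcal S=\bigcup_n\mathcal S_n$ and $\gamma=1$. Then $TV([\phi])=\phi(V)$. The state space is countable, and only finitely many states are reachable from any given state.

Every constant function is a fixed point. Let $U^\star\equiv1$, and let $U^0$ be the indicator of the state $\mathsf1$. Then $U^0\le TU^0\le U^\star$ and $D=1$. The gate $V\mapsto V(\mathsf1)$ shows that $\|TU^0-U^0\|=1$.

Every $V\in\mathcal R_L$ has $V(\mathsf0)=0$ and $V(\mathsf1)=1$. From now on, gates may have real data and are regarded as functions on $\{V:V(\mathsf0)=0\}$. On this subspace, constants are gates. Gates are closed under maxima, convex combinations, addition of constants, and multiplication by $\lambda\in[0,1]$.

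**The left inverse.** Let $d(s)=s$ for $s\in\mathcal S_0$, and let $d(s)=[V\mapsto V(s)]$ otherwise. Define $RV=V\circ d$. Then $R$ is linear and nonexpansive, and
$$RTV=V,\qquad RU^0=U^0.$$
In particular, $T$ is an isometry. Every coordinate of each of the maps $R^t$, $TR^t$ and $R^tT$ is a gate.

**Lemma 3.** *For every $L\ge0$, we have $R\mathcal A_L\subseteq\mathcal A_L$ and $\mathcal A_{L+1}=\operatorname{aff}(\{U^0\}\cup T\mathcal R_L)$.*

*Proof.* Observe that $\mathcal R_L=\mathcal A_L\cup T\mathcal R_L$. The first claim holds for $L=0$. If it holds for $L$, then $RT=I$ gives $R\mathcal R_L\subseteq\mathcal R_L$, and linearity gives the claim for $L+1$. The second claim follows from the same observation by induction, using $\mathcal R_{L-1}\subseteq\mathcal R_L$. ∎

The next lemma replaces signed coefficients by probabilities.

**Lemma 4.** *Let $Y\in\mathcal A_{L+1}$ and $\epsilon=\|TY-Y\|$. There is a random vector $X$, taking finitely many values in $\mathcal R_L\cup\{0\}$, such that $\mathbb P(X=0)\le2\epsilon$ and*
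$$\big|\mathbb E[\phi(X)\mid E]-\phi(Y)\big|\le\frac{4\epsilon}{\mathbb P(E)}\tag{6}$$
*for every gate $\phi$ and every event $E$ of positive probability.*

*Proof.* By Lemma 3, we can write
$$Y=\mu_0U^0+\sum_{i=1}^n\mu_iTX_i,\qquad X_i\in\mathcal R_L,\qquad\sum_{i=0}^n\mu_i=1.$$
Put $X_0=0$. At a state $[\phi]$ we have $U^0([\phi])=0=\phi(X_0)$. Evaluating $Y-TY$ at this state gives
$$\Big|\sum_{i=0}^n\mu_i\phi(X_i)-\phi(Y)\Big|\le\epsilon.\tag{7}$$
Adding constants and approximating real data by rational data extends (7) to all gates.

Let $K\subset\mathbb R^{n+1}$ be the bounded convex set of vectors $(\phi(X_i)-\phi(Y))_i$, where $\phi$ ranges over gates. Every $v\in\operatorname{conv}(K\cup-K)$ has the form
$$v_i=\lambda\phi_1(X_i)-(1-\lambda)\phi_2(X_i),$$
where $\lambda\in[0,1]$ and the gates satisfy $\phi_1(Y)=\phi_2(Y)=0$. Let $c=\min_iv_i$, and consider the gate
$$\chi=\max\{\lambda\phi_1,\ c+(1-\lambda)\phi_2\}.$$
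It agrees with $\lambda\phi_1$ at every $X_i$, and $\chi(Y)\ge c$. Two applications of (7) give
$$c\le\chi(Y)\le\epsilon+\lambda\sum_i\mu_i\phi_1(X_i)\le2\epsilon.$$

By the minimax theorem, there is a probability vector $\sigma$ with $\langle\sigma,v\rangle\le2\epsilon$ for all $v\in K\cup-K$. Let $X=X_i$ with probability $\sigma_i$. Then
$$|\mathbb E\phi(X)-\phi(Y)|\le2\epsilon\qquad\text{for every gate }\phi.\tag{8}$$

Applying (8) to $V\mapsto V(\mathsf1)$ gives $\mathbb P(X=0)\le2\epsilon$. Applying it to the gate $\max\{\phi,\phi(Y)\}$ gives $\mathbb E(\phi(X)-\phi(Y))_+\le2\epsilon$. Together with (8) for $\phi$, this yields $\mathbb E(\phi(Y)-\phi(X))_+\le4\epsilon$. These two one-sided bounds imply (6). ∎

*Proof of Theorem 3(a).* Let $\epsilon_L=\inf_{Y\in\mathcal A_L}\|TY-Y\|$, so that $\epsilon_L\le\epsilon_0=1$. Since $T$ is an isometry, $T^mY$ has the same Bellman error as $Y$. It therefore suffices to prove $\epsilon_L\le35\epsilon_{L+1}$.

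Take $Y\in\mathcal A_{L+1}$ with Bellman error $\epsilon$. We show that $\epsilon_L\le35\epsilon$, and may assume $\epsilon\le1/35$. Let $X$ be given by Lemma 4. On the event $X\ne0$, write $X=T^MZ$ with $Z\in\mathcal A_L$, and let $t$ be an integer median of $M$ conditional on this event. Both
$$E_+=\{X\ne0,\ M\ge t\}\qquad\text{and}\qquad E_-=\{X\ne0,\ M\le t\}$$
have probability at least $(1-2\epsilon)/2\ge33/70$. On each of them, the right side of (6) is at most $\delta=280\epsilon/33$.

On $E_+$, we have
$$TR^tX=T^{M-t+1}Z=R^tTX.$$
Applying (6) to each coordinate of $TR^t$ and of $R^tT$ gives $\|TR^tY-R^tTY\|\le2\delta$. Since $\|R^tTY-R^tY\|\le\epsilon$, we obtain
$$\|TR^tY-R^tY\|\le\epsilon+2\delta.$$

On $E_-$, Lemma 3 gives $R^tX=R^{t-M}Z\in\mathcal A_L$. Hence $W=\mathbb E[R^tX\mid E_-]$ belongs to $\mathcal A_L$, and (6) gives $\|W-R^tY\|\le\delta$. By nonexpansiveness,
$$\epsilon_L\le\|TW-W\|\le\epsilon+4\delta=\tfrac{1153}{33}\,\epsilon\le35\epsilon.\qquad∎$$

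*Proof of Theorem 3(b).* Take the states $(s,j)\in\mathcal S\times\{0,\dots,k+1\}$ and a terminal state $\dagger$. For $j\ge1$, an action $a$ of $s$, played at $(s,j)$, pays $\gamma^jr_a$ and moves to $(s',j-1)$ with probability $p_a(s')$. The states $(s,0)$ and $\dagger$ move to $\dagger$ with zero reward.

The $\gamma$-discounted operator $\widetilde T$ has the fixed point $0$, which is its optimal value function. Set
$$\widetilde U^0(s,j)=\gamma^j(U^0(s)-1),\qquad\widetilde U^0(\dagger)=0.$$
For $j\ge1$,
$$\widetilde V(\cdot,j-1)=\gamma^{j-1}(V-1)\quad\Longrightarrow\quad\widetilde T\widetilde V(\cdot,j)=\gamma^j(TV-1).$$
It follows that $\widetilde U^0\le\widetilde T\widetilde U^0\le0$, and clearly $\|\widetilde U^0\|=1$.

Run the same scheme on both MDPs. After $i$ backups, corresponding vectors satisfy $\widetilde V(\cdot,j)=\gamma^j(V-1)$ for all $j\ge i$. On layer $k+1$, the residual of the output is therefore $\gamma^{k+1}(TU-U)$, and part (a) gives the bound.

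For the final assertion of the theorem, there are finitely many instruction patterns, each with a compact set of coefficients. For each choice of coefficients, the absolute residual at some state exceeds half the bound. By continuity, that state also works for nearby coefficients. By compactness, finitely many states suffice for all choices. The states reachable from them form the required finite MDP. ∎

## D Omitted proofs in Section 4

*Proof of Theorem 4.* Let $\omega=(\omega_0,\omega_1,\dots)$ have independent uniform coordinates in $[0,1]$. Let $\Theta x(\omega)=x(\omega_1,\omega_2,\dots)$ and $\mathcal K=\{x\in L^1:0\le x\le1\}$. Define $F:\mathcal K\to\mathcal K$ by
$$Fx(\omega)=\mathbf 1\{\omega_0<\Theta x(\omega)\}.$$
Integrating over $\omega_0$ shows that $F$ is an $L^1$ isometry. It fixes $0$. We start at $x^0\equiv\frac12$, so $D=\frac12$.

Write $Fx=\Theta x+\xi_x$. Then $\mathbb E[\xi_x\mid\omega_1,\omega_2,\dots]=0$, so the shifts $\Theta^i\xi_x$ are orthogonal. Moreover,
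$$\|\xi_x\|_2\le\tfrac12,\qquad\|\xi_x\|_1=2\,\mathbb E[x(1-x)].$$
Since $Fx$ is $\{0,1\}$-valued, $F^mx=\Theta^{m-1}Fx$ for $m\ge1$.

Let $N=4L^2$, and define the convex, shift-invariant function
$$q(x)=\Big\|\frac1N\sum_{i<N}\Theta^ix-\frac12\Big\|_2.$$
We have $q(x^0)=0$. By orthogonality, $q(F^mx)\le q(x)+1/(2\sqrt N)$ for all $m$. Hence the output of an $L$-round convex scheme has the form $F^my$ with $q(y)\le L/(2\sqrt N)=\frac14$. Its residual is $\epsilon=\|Fy-y\|_1$.

Because $Fy$ is $\{0,1\}$-valued,
$$\epsilon\ge\mathbb E\min\{y,1-y\}=\tfrac12-\|y-\tfrac12\|_1.$$
This also gives $\|\xi_y\|_1\le2\epsilon$, and so $\|\Theta y-y\|_1\le3\epsilon$. Therefore
$$\tfrac12-\epsilon\le\|y-\tfrac12\|_1\le q(y)+\tfrac32(N-1)\epsilon,$$
which yields $\epsilon\ge1/(24L^2)=D/(12L^2)$.

It remains to realize $F$ by a game. Take the unit ball of $L^\infty$ as the state space. At state $s$, the minimizer chooses $x\in\mathcal K$, and the maximizer then chooses the next state $s'$. The Shapley operator is
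$$TV(s)=\inf_{x\in\mathcal K}\sup_{s'}\big\{\mathbb E[s\,Fx]-\mathbb E[s'x]+V(s')\big\}.$$
The map $Jy(s)=\mathbb E[sy]$ is a linear isometry from $L^1$ into the bounded functions on the state space. For $y\in\mathcal K$,
$$TJy(s)=\inf_x\{\mathbb E[s\,Fx]+\|y-x\|_1\}=\mathbb E[s\,Fy].$$
Thus $TJ=JF$, and the bound transfers to $T$ with $U^0=Jx^0$ and $U^\star=0$. ∎

For Theorem 5, normalize $D=1$. All points below lie in the closed unit ball around $U^\star$. Define
$$v_N(z)=\frac1N\max_{0\le t\le N}\|T^tz-z\|.$$
Since $t\mapsto\|T^tz-z\|$ is subadditive, $v_{N'}\le v_N$ whenever $N$ divides $N'$.

**Lemma 5.** *Let $b\ge2$ and $w\ge1$ be integers. Let $\tau$ be geometric on $\{1,2,\dots\}$ with mean $w$, and let $x$ be the unique solution of*
$$x=\tfrac1bz+\big(1-\tfrac1b\big)\mathbb E\,T^\tau x.\tag{9}$$
*Then $v_{w^2}(x)\le24\,v_{bw}(z)$.*

*Proof.* By nonexpansiveness and memorylessness, for every $y$ and $t\ge1$,
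$$\mathbb E\|T^\tau x-T^ty\|\le\tfrac1w\|x-T^{t-1}y\|+\big(1-\tfrac1w\big)\mathbb E\|T^\tau x-T^{t-1}y\|.\tag{10}$$
Put $N=bw$, $\eta=Nv_N(z)$ and $\rho=\|x-z\|$.

We first bound $\rho$. Let $a_t=\mathbb E\|T^\tau x-T^tz\|$. Then $a_0\le\rho+\eta\,\mathbb E\lceil\tau/N\rceil\le\rho+2\eta$. For $t\le N$, equation (9) gives
$$\|x-T^tz\|\le\tfrac1b\eta+\big(1-\tfrac1b\big)a_t.$$
Substituting this in (10) yields $a_t-\eta\le(1-\frac1N)(a_{t-1}-\eta)$ for $1\le t\le N$. Hence
$$\rho\le\eta+\|x-T^Nz\|\le2\eta+(\rho+\eta)/e,$$
so $\rho\le4\eta$. By (9),
$$\delta:=\|x-\mathbb E\,T^\tau x\|=\frac{\rho}{b-1}\le\frac{8\eta}b.$$

Next, let $c_t=\mathbb E\|T^\tau x-T^tx\|$, so that $\|x-T^tx\|\le\delta+c_t$. Inequality (10) with $y=x$ gives $c_1\le(1-\frac1w)c_0$, and $c_t\le c_{t-1}+\delta/w$ for $t\ge2$. Therefore
$$\|x-T^tx\|\le\delta+\big(1-\tfrac1w\big)c_0+\tfrac{t-1}w\,\delta\qquad(t\ge1).\tag{11}$$
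Averaging (11) over $t$ with the law of $\tau$ gives $c_0\le2\delta+(1-\frac1w)c_0$, so $c_0\le2w\delta$. For $t\le w^2$, the right side of (11) is then at most $3w\delta$. Hence $v_{w^2}(x)\le3\delta/w\le24\eta/N$. ∎

*Proof of Theorem 5.* Let $p\ge1$ be the largest integer with $3p^22^p\le L$. Put
$$b=2^p,\qquad J=\lceil\log_2p\rceil,\qquad w_j=\max\{1,2^{p-2^j}\}\quad(0\le j\le J).$$
Then $bw_0=b^2/2$, $w_J=1$, and $w_j^2$ divides $bw_{j+1}$.

Starting from $x_{-1}=U^0$, let $x_j$ solve (9) with $z=x_{j-1}$ and $w=w_j$. Since $v_{bw_0}(U^0)\le4/b^2$, Lemma 5 gives
$$\|Tx_J-x_J\|=v_1(x_J)\le4\cdot24^{J+1}/b^2=\mathcal O(p^5/b^2).$$

To obtain a finite scheme, let $M=3pb$. In each stage, replace $\tau$ by $\min\{\tau,M\}$ and iterate the right side of (9) $M$ times, starting from $z$. Each iteration takes one round and at most $M$ backups. Since $w\le b$, the result is within
$$2(1-1/b)^M+2b(1-1/w)^M\le4be^{-3p}\le4/b^2$$
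of the exact solution for the same $z$. The exact solution is a nonexpansive function of $z$, so these errors add over the stages. The final residual is still $\mathcal O(p^5/b^2)$.

The scheme uses $(J+1)M\le3p^2b\le L$ rounds and at most $(J+1)M^2\le L^2$ backups. Finally, $L<6(p+1)^2b$ and $p\le\log_2L$, so $p^5/b^2=\mathcal O((\log L)^9/L^2)$. ∎

## E Limitations

The lower bounds concern the span condition, so they do not cover coordinatewise operations or direct access to the transition law. The constants in Theorems 2 and 5 are large. Those theorems identify orders of growth, and we do not claim that their schemes outperform Anc-VI in practice.
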